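# A Short Analysis of Cutting-Plane Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of both theorems of Joachims and Yu on Cutting-Plane Subspace Pursuit, a method for training sparse kernel SVMs. The proofs rest on one identity, obtained by completing a square. First, a single telescoping sum shows that the method stops within $k_{max}+2+9CR^2/\epsilon$ iterations. This replaces the arguments in two or more stages that are used for cutting-plane and Frank-Wolfe methods. Second, Pythagoras' theorem shows that the returned objective value is within $C\epsilon+\min\{C,C^2\delta^2/2\}$ of the optimum. This implies the original guarantee and improves its dependence on the projection error $\delta$ from linear to quadratic.

## 1 Introduction

Cutting-Plane Subspace Pursuit (CPSP) [1] trains a kernel SVM in the span of at most $k_{max}$ basis vectors, which it chooses while it optimizes. Joachims and Yu prove two guarantees for it, in terms of the regularization parameter $C$ and the precision $\epsilon$. First, it stops after $O(k_{max}+C/\epsilon)$ iterations. Second, if the cutting planes lie within distance $\delta$ of that span, then its objective value exceeds the optimum by at most $C(\delta\sqrt{2C}+\epsilon)$. Most of the work behind these guarantees lies outside [1], since the first is reduced to an earlier convergence theorem for cutting-plane training.

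This paper proves both guarantees without relying on any cited result. The main simplification concerns the iteration bound. The usual proofs establish a convergence rate for the dual objective, and then argue separately that the stopping test must succeed. We bound the stopping time directly, by adding up one inequality per iteration. There is no preliminary rate, line search, case distinction, or division of the fixed-basis run into phases. Neither of our proofs uses strong duality, optimality conditions, or an optimal solution of the SVM.

## 2 Related Work

The iteration bound in [1] is imported from [2, 3, 4]. The $O(1/\epsilon)$ proof of Joachims, Finley and Yu [4], which follows Teo et al. [3], estimates the gain of a line search in the dual. It distinguishes whether the step is clipped, solves a quadratic recurrence, and counts the final iterations separately.

The simplest earlier route that we know is due to Lacoste-Julien et al. [5], who identify cutting-plane training with a fully corrective Frank-Wolfe method [6] on the dual. We adopt this view, and inequality (6) below is the classical Frank-Wolfe progress inequality. Their route then needs the theorem of Clarkson [7] and Jaggi [8] that some iterate has a small duality gap. That theorem is proved in two stages: an $O(1/t)$ rate for the objective, followed by a second argument over a late window of iterations. Compact versions are given by Bach [9, Lemma 1 of the arXiv version] and by Freund and Grigas [10, Theorems 2.1 and 2.2]. Zhao [11] recently used the same pattern under a growth condition. Several of these bounds have a smaller constant than our 9.

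Telescoping with quadratic weights is also standard [10, 12, 13]. With steps of about $2/t$, it bounds the error in the dual objective, or the distance from the current dual value to the best primal value seen so far. However, CPSP tests the primal and dual values of the *same* iteration, so such a bound does not by itself make it stop. We use steps of about $3/t$. These belong to a family studied by Wirth, Peña and Pokutta [14], whose accelerated rates include bounds on the smallest gap, proved by a case analysis. Our observation is that this longer step, paired with the usual quadratic weights, makes the second stage unnecessary. We have not seen this one-stage argument elsewhere.

For the quality of the solution, [1] compares the output with the projection of an exact optimizer, through an auxiliary optimization problem and a bound on the optimizer's norm. We instead evaluate the exact dual objective at the point that the algorithm has already computed. The closest earlier idea is the use of the dual by Fine and Scheinberg [15] to bound the effect of a low-rank kernel approximation.

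## 3 Cutting Planes for SVMs

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a sample with $y_i\in\{-1,+1\}$, let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel, and let $C,\epsilon>0$. Put $R=\max_i\|\phi(x_i)\|$. The $O$-notation of [1] treats $R$ as a constant, and $R=1$ for the RBF kernel used there. The primal SVM objective is

$$F(w)=\tfrac12\|w\|^2+\frac Cn\sum_{i=1}^n\max\{0,\,1-y_i\langle w,\phi(x_i)\rangle\},$$

and $o^*\ge 0$ denotes its optimal value.

We describe a cutting plane, or *cut*, by a vector $s\in[0,1]^n$. Its offset and normal are the linear functions

$$\Delta(s)=\frac1n\sum_i s_i,\qquad \Psi(s)=\frac1n\sum_i s_iy_i\phi(x_i).$$

The cut $(\bar\Delta,\bar\Psi)$ that [1] builds from labels $\hat y$ is the case $s_i=|y_i-\hat y_i|/2$. Maximizing over each $s_i$ separately gives

$$F(w)=\max_{s\in[0,1]^n}L(w,s),\qquad L(w,s)=\tfrac12\|w\|^2+C\big(\Delta(s)-\langle w,\Psi(s)\rangle\big).\tag{1}$$

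A maximizer is called a *most violated cut*. It has $s_i=1$ where $y_i\langle w,\phi(x_i)\rangle<1$ and $s_i=0$ where $y_i\langle w,\phi(x_i)\rangle>1$.

Now let $P$ be an orthogonal projection and let $w$ lie in its range. Then $\langle w,\Psi(s)\rangle=\langle w,P\Psi(s)\rangle$, so completing the square gives the identity behind both proofs:

$$L(w,s)=D_P(s)+\tfrac12\|w-CP\Psi(s)\|^2,\qquad D_P(s)=C\Delta(s)-\tfrac12\|CP\Psi(s)\|^2.\tag{2}$$

Dropping the square gives weak duality:

$$D_P(s)\le F(w)\qquad\text{for all } s\in[0,1]^n \text{ and all } w=Pw.\tag{3}$$

## 4 Cutting-Plane Subspace Pursuit

The following is Algorithm 3 of [1] in this notation. It maintains a basis $B$ and a working set of cuts $W=\{s^1,\dots,s^m\}$. The rule for choosing new basis vectors plays no role in the analysis.

**Algorithm 1** CPSP

1. $W\leftarrow\emptyset$, $B\leftarrow\emptyset$
2. **repeat**
3. &emsp;$P\leftarrow$ orthogonal projection onto $\mathrm{span}\{\phi(b):b\in B\}$
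4. &emsp;$\alpha\leftarrow\operatorname{argmax}\ \sum_j\alpha_j\Delta(s^j)-\frac12\|\sum_j\alpha_jP\Psi(s^j)\|^2$ s.t. $\alpha\ge0$, $\sum_j\alpha_j\le C$
5. &emsp;$w\leftarrow\sum_j\alpha_jP\Psi(s^j)$, $\ \xi\leftarrow\frac1C\big(\sum_j\alpha_j\Delta(s^j)-\|w\|^2\big)$
6. &emsp;$s\leftarrow$ a most violated cut at $w$
7. &emsp;remove any number of inactive cuts (those with $\alpha_j=0$) from $W$, then add $s$
8. &emsp;**if** $|B|<k_{max}$ **then** add a vector to $B$
9. **until** $\langle w,\Psi(s)\rangle\ge\Delta(s)-\xi-\epsilon$
10. **return** $(w,\xi)$

What does one iteration compute? Substitute $a=\frac1C\sum_j\alpha_js^j$. Then Line 4 maximizes $D_P(a)$ over the convex hull of $W\cup\{0\}$, which is a subset of $[0,1]^n$. Writing $d$ for the maximum value, Line 5 gives

$$w=CP\Psi(a),\qquad d=D_P(a)=L(w,a)=\tfrac12\|w\|^2+C\xi.\tag{4}$$

Since $L(w,s)=F(w)$, the test in Line 9 is exactly

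$$g:=F(w)-d\le C\epsilon.\tag{5}$$

## 5 Theoretical Analysis

We begin with the number of iterations. The following is Theorem 1 of [1] with explicit constants.

**Theorem 1.** *CPSP stops after at most $k_{max}+2+9CR^2/\epsilon$ iterations.*

*Proof.* Discard the first $k_{max}$ iterations, so that $P$ no longer changes, and number the remaining ones $t=1,2,\dots$. Suppose that iterations $1,\dots,T$ fail the test (5), where $T\ge1$. Put $h_t=d_{T+1}-d_t$. For $t\le T$ we have $g_t>C\epsilon$. We also have $g_t\ge h_t$, because $F(w_t)\ge d_{T+1}$ by (3).

Let $a$ and $s$ be the two cuts computed in iteration $t\le T$, and let $\gamma\in[0,1]$. Line 7 adds $s$ and keeps every cut of positive weight, so $(1-\gamma)a+\gamma s$ is feasible in iteration $t+1$. The affine function $L(w_t,\cdot)$ takes the value $d_t+\gamma g_t$ at this point. Hence (2) and (4) give

$$d_{t+1}\ \ge\ d_t+\gamma g_t-\tfrac12\gamma^2\|CP\Psi(a-s)\|^2\ \ge\ d_t+\gamma g_t-\tfrac12\gamma^2C^2R^2,\tag{6}$$

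where the last step uses $|a_i-s_i|\le1$.

Take $\gamma=3/(t+2)$ and multiply by $t(t+2)$. The two lower bounds on $g_t$ imply $3t\,g_t\ge(2t+1)h_t+(t-1)C\epsilon$, and so

$$\begin{aligned}t(t+2)\,h_{t+1}&\le t(t+2)\,h_t-3t\,g_t+\tfrac92C^2R^2\\&\le(t-1)(t+1)\,h_t-(t-1)C\epsilon+\tfrac92C^2R^2.\end{aligned}$$

Sum over $t=1,\dots,T$. The terms in $h$ telescope to zero, since $h_1$ has coefficient $0$ and $h_{T+1}=0$. What remains is

$$\tfrac12T(T-1)\,C\epsilon\le\tfrac92\,T\,C^2R^2,$$

that is, $T\le1+9CR^2/\epsilon$. Adding the discarded iterations and the one that passes the test gives the claim. □

The choice of step has a simple explanation. The weights grow by $2t+1$ from one iteration to the next, and paying for this growth uses up $(2t+1)g_t$. The customary step of about $2/t$ supplies only about that much. The step $3/(t+2)$ supplies $3t\,g_t$, and the surplus $(t-1)g_t$ forces termination.

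We turn to the quality of the solution. As in [1], write $\bar\Psi_j=\Psi(s^j)$ and $\hat\Psi_j=P\bar\Psi_j$. Here these are the cuts and projections from which the returned $w$ was computed, a point we return to in Section 6. The following strengthens Theorem 2 of [1].

**Theorem 2.** *Suppose that CPSP stops with $\|\bar\Psi_j-\hat\Psi_j\|\le\delta$ for every $j$ with $\alpha_j>0$. Then the primal value $o=F(w)$ of its output satisfies*

$$o-o^*\ \le\ C\epsilon+\min\{C,\ \tfrac12C^2\delta^2\}\ \le\ C\big(\tfrac12\delta\sqrt{2C}+\epsilon\big).$$

*Proof.* The residual $r=C\Psi(a)-CP\Psi(a)=\sum_j\alpha_j(\bar\Psi_j-\hat\Psi_j)$ has norm at most $C\delta$. By (3) for the identity projection $I$, and by Pythagoras' theorem,

$$o^*\ \ge\ D_I(a)\ =\ d-\tfrac12\|r\|^2\ \ge\ d-\tfrac12C^2\delta^2.$$

Also $o^*\ge0\ge d-C$, because $d\le C\Delta(a)\le C$. Since $o\le d+C\epsilon$ by (5), the first inequality follows. The second holds because the minimum of two nonnegative numbers is at most their geometric mean. □

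## 6 Analysis of an Example

A sample of two points settles two questions about Theorem 2. It is not needed for the proofs.

Let $K(x,x')$ be $1$ if $x=x'$ and $0$ otherwise. Take distinct points $x_1,x_2$ with labels $+1,-1$, so that $e_i=\phi(x_i)$ are orthonormal. Let $C=1$, $k_{max}=2$ and $\epsilon<1/8$.

The first iteration has $w=0$ and finds the cut $s=(1,1)$, with $\Delta(s)=1$ and $\Psi(s)=(e_1-e_2)/2$. The greedy least-squares rule of [1] adds one of the two points to $B$, say $x_1$. The second iteration maximizes $\alpha-\alpha^2/8$ on $[0,1]$, which gives $\alpha=1$, $w=e_1/2$ and $\xi=3/4$. It finds the same cut, adds $x_2$ to $B$, and stops with $o=7/8$. The optimum is $o^*=3/4$ by (3), since $F((e_1-e_2)/2)=D_I(s)=3/4$.

**Is the Quadratic Term Tight?** The projection from which $w$ was computed has error $\delta=1/2$, and $o-o^*=1/8=\frac12C^2\delta^2$. As $\epsilon$ can be arbitrarily small, the coefficient $\frac12$ cannot be lowered.

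**Which Projections Does $\delta$ Measure?** The pseudocode in [1] recomputes the projections at the end of the loop rather than at its start. This changes no iterate, but the last recomputation is never used. If the last iteration leaves $B$ unchanged, as it does in every run longer than $k_{max}$ iterations, the distinction disappears.

Otherwise, $\delta$ must refer to the projections that produced $w$. In the example, the recomputed projections have error $0$ although $o-o^*>C\epsilon$, so the original bound would be false under the other reading. The proof in [1] agrees with our reading, since it treats the output as $\epsilon$-optimal for the basis in question.

## 7 Conclusions

Both guarantees for CPSP follow from completing a square in the SVM objective. Along a segment, the resulting identity gives a progress inequality, and one weighted sum of that inequality bounds the number of iterations. With the projection removed, it gives a lower bound on the exact optimum, and with it an error term that is quadratic in $\delta$ and has the best possible coefficient.
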